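\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{On the Cost of Censoring in Inventory Management\\ with Fixed Ordering Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a lost-sales inventory system with a fixed ordering cost, a lead time of one period, and storage capacity $M$. The demand sequence is arbitrary, only sales are recorded, and the benchmark is the best $(s,S)$ policy in hindsight. If demand is observed, regret of order $\sqrt T$ is attainable over $T$ periods. In the repeated newsvendor problem, censoring is known to change this rate by logarithmic factors only. We show that here no exponent below one survives censoring: for every $\alpha<1$ there is a system of fixed size whose minimax regret is $\Omega(T^\alpha)$. This holds against just two $(s,S)$ policies whose reorder points differ by one unit, and although the manager can uncover the demand at any time by stocking more. We also give a recursive learning policy with a matching guarantee. For worst-case costs and all capacities between $\sqrt{\log T}$ and $\exp((\log T)^{1/4})$, the minimax regret is
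\[
T\exp\Big(-\Theta\big(\sqrt{\log T\,\log\log T}\,\big)\Big).
\]

\noindent\textbf{Keywords:} $(s,S)$ policies, lost sales, censored observations, nonstochastic demand, minimax regret.
\end{abstract}

\section{Introduction}

We consider a firm that stocks a single product, pays a fixed charge for every order, and loses the customers who find the shelf empty. Its inventory manager knows nothing about the demand in advance, and her records show only what was sold. The classical response to a fixed charge is an $(s,S)$ policy, which waits until the stock falls to $s$ and then orders up to $S$ \citep{S60}. We ask how quickly the manager can learn to do as well as the best such policy when no probabilistic assumption is placed on the demand.

\citet{LMN17} asked the corresponding question for the repeated newsvendor problem, in which leftover stock perishes. They obtained regret of order $\sqrt T$, up to logarithmic factors, from sales data alone, and concluded that the cost of censoring is negligible. If this were true of inventory systems in general, a firm would gain little from measuring its lost sales. There is a reason to expect it to be nearly true. The manager can always see the demand by filling the shelf, and in the standard models of online learning an action that reveals everything at a bounded price keeps the regret at $O(T^{2/3})$.

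We show that with a fixed ordering cost and a lead time of one period, the regret can be almost linear, and we determine its rate. The difficulty is that the stock held by an $(s,S)$ policy depends on the whole demand history. A manager who has missed some demand no longer knows the stock of a policy that she is not running. Later observations tell her what every possible stock level would cost, but not which level belongs to that policy.

\subsection{Related Literature}

Most work on learning from sales data assumes i.i.d.\ demand, and finds that censoring is compatible with regret of order $\sqrt T$ or better, up to logarithmic factors. For the newsvendor problem this is due to \citet{HR09} and \citet{BM13}. For lost sales with lead times, and with the best base-stock policy as benchmark, it is due to \citet{ZCS20} and \citet{AJ22}. For fixed ordering costs and zero lead time, with the best $(s,S)$ policy as benchmark, it is due to \citet{YLS21}.

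Some papers let the demand distribution change in a limited way. \citet{CSZ23} treat fixed ordering costs under a variation budget, and \citet{ASU26} treat base-stock policies with lead times under piecewise stationary demand. \citet{LMN17} allow arbitrary demand in a system without carryover. \citet{HGGB23} go beyond i.i.d.\ demand in systems with carryover and convex losses. They also show that regret can be linear when demand may vanish and leave the manager with stock that she cannot remove. That obstacle is unrelated to censoring, and we set it aside by allowing her to discard stock. To our knowledge, the regret against $(s,S)$ policies under arbitrary censored demand has not been determined before.

\subsection{Learning Against Policies with a State}

Every finite partial monitoring game with sublinear minimax regret has regret $O(T^{2/3})$ \citep{BFPRS14}. The same ceiling applies to bandits with bounded memory or switching costs \citep{ADT12,DDKP14}, and to observable feedback graphs with switching costs \citep{CCCEFK26}. In these models the learner always knows what each benchmark action is.

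The closest work to ours is that of \citet{FKT14}, who identified the problem of losing track of a benchmark's state. For finite-state reference policies under bandit feedback, they proved an upper bound of order $T\log\log T/\log^{1/4}T$ and, for specially designed policies, a lower bound of order $T/\log^{3/2}T$. In their lower bound, one look at all the rewards would identify the best policy. Our manager can buy such looks, and her regret is smaller than $T/\log^aT$ for every $a$. Our lower bound must also work with given policies and dynamics, and against a manager who may order in any way she likes.

We use several earlier ideas. Playing at a random time scale, and searching over thresholds by random restarts, come from \citet{FKT14}. Running a weaker learner as the baseline of a stronger one is reminiscent of the bootstrapping of \citet{PZ23} for experts with limited memory. Noise on all dyadic scales was used for lower bounds by \citet{DDKP14} and \citet{FKT14}, and the Laplace version that we use is the binary-tree mechanism of \citet{DNPR10}.

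\subsection{Main Contributions}

\begin{itemize}
\item[(1)] We prove that in a system of fixed capacity $M$, the minimax regret with sales data can be as large as $T^{1-O(1/M)}$. With demand data it is $O(\sqrt T)$ in every system. Thus no guarantee of the form $f(M)\,T^\alpha$ with $\alpha<1$ is possible under censoring, whatever the function $f$. A lost-sales indicator does not help.
\item[(2)] We construct a policy with regret $T\exp(-\Omega(\sqrt{\log T\log\log T}))$, for all cost parameters.
\item[(3)] We show that this rate is optimal, up to the constant in the exponent, as soon as $M\ge\sqrt{\log T}$. The lower bound has two new ingredients. One is a family of demand patterns that permute the trajectories of an $(s,S)$ policy without leaving a trace in the sales of one of them. The other is a nested random construction that keeps the best trajectory hidden from a manager who pays to observe demand.
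\end{itemize}

\subsection{Outline of the Paper}

Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:upper} presents the learning policy, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:conc} discusses variants and open questions. The longer proofs are in the Appendix.

\section{Inventory Management with Fixed Ordering Costs}\label{sec:model}

\subsection{Problem Formulation}

We write $[n]=\{1,\dots,n\}$, and logarithms are natural unless a base is shown. Fix a horizon $T$, a capacity $M$, and a demand bound $D$ with $1\le D\le M/2$. Before play begins, the market chooses demands $d_1,\dots,d_T\in\{0,\dots,D\}$.

Period $t$ starts with stock $x_t$, where $x_1=0$. The manager keeps $y_t\in\{0,\dots,x_t\}$ units, discards the rest at no charge, and orders $q_t\in\{0,\dots,M-y_t\}$ units, which arrive at the start of the next period. She observes the sales $\min\{y_t,d_t\}$ and nothing else. The cost and the next stock are
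\[
c_t=K\,\ind{q_t>0}+h(y_t-d_t)^++b(d_t-y_t)^+,\qquad x_{t+1}=(y_t-d_t)^++q_t .
\]
The parameters $K,h\ge0$ and $b>0$ are known. Every $c_t$ lies in $[0,\beta]$, where $\beta=K+hM+bD$.

For integers $0\le s<S\le M$, the $(s,S)$ policy never discards and orders $(S-x_t)\ind{x_t\le s}$. Let $c_t^{s,S}$ be its cost in period $t$ when it is run from period 1 with zero initial stock. The regret and the minimax regret are
\[
\R(T)=\sum_{t=1}^Tc_t-\min_{s,S}\sum_{t=1}^Tc_t^{s,S},\qquad
\R^*(T)=\inf\ \max_{d_1,\dots,d_T}\E[\R(T)],
\]
where the infimum is over all randomized policies that use only past sales.

\subsection{Feedback Structure}

A \emph{configuration} is a triple $(s,S,x)$ with $0\le x\le M$. Let $\V$ be the set of configurations, and $N=|\V|\le(M+1)^3$. A configuration in some period, together with the subsequent demands, determines a \emph{trajectory}. The manager can \emph{copy} a trajectory in a period if she knows its configuration and has at least as much stock. She discards the difference and places the same order. Her cost, sales and next stock are then those of the trajectory, so she can copy it again in the next period.

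\begin{lemma}\label{lem:ops}
(Jumping and Probing)
\begin{itemize}
\item[(i)] From any stock, one period suffices to become able to copy any chosen configuration.
\item[(ii)] Suppose that the manager can copy a trajectory in period $t$, and let $B\ge1$. She can observe $d_{t+1},\dots,d_{t+B}$ and be able to copy the same trajectory in period $t+B+2$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), she discards everything and orders $M$. For (ii), in period $t$ she keeps the stock of the trajectory, so that she sees its sales, but orders up to $M$. In the next $B$ periods she keeps everything and orders up to $M$. Her stock in periods $t+1,\dots,t+B+1$ is at least $M-D\ge D$. She therefore sees the demands, and knows the stock $x^*$ of the trajectory in period $t+B+1$. If she has at least $x^*$, she resumes copying. Otherwise $x^*>D$, and she orders up to $M$ once more. Both she and the trajectory then sell the whole demand $d$, so her next stock is $M-d$ and that of the trajectory is at most $M-d$.
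\end{proof}

Suppose for a moment that demand is always observed. Then every $(s,S)$ policy can be simulated. For at most $N$ experts with oblivious losses in $[0,1]$, the algorithm of \citet{GVW10} has expected regret and expected number of switches $O(\sqrt{T\log N})$. By Lemma~\ref{lem:ops}(i) a switch costs at most $\beta$, so
\begin{equation}\label{eq:full}
\E[\R(T)]=O\big(\beta\sqrt{T\log M}\big)\qquad\text{with uncensored demand.}
\end{equation}

\subsection{The Cost of Censoring}

Our lower bounds are proved for the parameters
\begin{equation}\label{eq:hard}
b=2,\qquad K=M-8,\qquad 0\le h\le M^{-4},\qquad D\ge86 .
\end{equation}
They describe a product for which deliveries are expensive, and order sizes are limited by space rather than by holding cost.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,T_0>0$ such that the following hold.
\begin{itemize}
\item[(a)] If $T\ge T_0$ and $M\le\exp((\log T)^{1/4})$, then for all cost parameters
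\[
\R^*(T)\le\beta T\exp\big(-c\sqrt{\log T\log\log T}\big).
\]
\item[(b)] If in addition $M\ge\sqrt{\log T}$ and \eqref{eq:hard} holds, then
\[
\R^*(T)\ge\beta T\exp\big(-C\sqrt{\log T\log\log T}\big).
\]
\item[(c)] For every fixed system with $M\ge312$ that satisfies \eqref{eq:hard},
\[
\liminf_{T\to\infty}\frac{\log\R^*(T)}{\log T}\ge1-\frac1{\lfloor M/104\rfloor-1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
This follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below. See the Appendix.
\end{proof}

By comparison with \eqref{eq:full}, censoring can multiply the regret by $T^{1/2-o(1)}$.

\section{A Recursive Learning Policy}\label{sec:upper}

For an interval of periods, let $\OPT$ be the least cost of a trajectory over that interval, the minimum being over all $N$ initial configurations. A \emph{$(B,\varepsilon)$-procedure} is a policy for $B$ periods whose expected cost is at most $\OPT+\varepsilon\beta B$, for every initial stock and every demand sequence. Any policy is a $(1,1)$-procedure.

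We turn a procedure into a longer one with a smaller error. The new procedure tries random trajectories and keeps one for as long as it does well. It falls back on the old procedure between attempts. It never tries to recognize a trajectory that it has left.

\subsection{An Auxiliary Game}

An adversary fixes maps $F_j:\V\to\V$ and losses $\ell_j:\V\to[0,1]$ for $j\in[m]$, unknown to the player. A \emph{path} is a sequence with $v_{j+1}=F_j(v_j)$. In step $j$ the player either \emph{rests} and pays a known amount $\varepsilon\in(0,1]$, or occupies a state $v$ and pays and observes $\ell_j(v)$. The state is either drawn uniformly at random or, if she occupied $v'$ in the previous step and chooses to continue, equal to $F_{j-1}(v')$.

Fix an integer $J\ge10$, and let $Q=2NJ^3$ and $m=\lceil1/\varepsilon\rceil Q^{J^8}$. The player draws $i$ uniformly from $\{0,\dots,J^8-1\}$. She divides the steps into \emph{segments} of length $w=\lceil1/\varepsilon\rceil Q^i$, and the segments into \emph{epochs} of $Q$ segments.

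A \emph{trial} with threshold $\gamma$ starts at the beginning of a segment, at a uniformly random state, and follows the path of that state. It \emph{fails} as soon as, during its $r$-th segment, its cumulative loss exceeds $\gamma\varepsilon wr$. The player then rests until the segment ends, and starts the next trial. In each epoch she uses the thresholds $1/J,2/J,\dots,1$ in this order, each for $2NJ$ trials. If all of these trials fail, she rests until the epoch ends. Each epoch starts afresh.

\begin{lemma}\label{lem:rest}
(Regret Relative to the Price of Resting) For every path $v_1,\dots,v_m$, the expected total payment of the player is at most $\sum_{j=1}^m\ell_j(v_j)+8\varepsilon m/J$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

What makes the lemma suitable for iteration is that its error is a fraction of $\varepsilon$, while $m$ is only linear in $1/\varepsilon$.

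\subsection{The Recursion}

\begin{lemma}\label{lem:step}
(Error Reduction) Let $J\ge10$ be an integer and $\varepsilon\in(0,1]$. From a $(B,\varepsilon)$-procedure one can construct a $(B',9\varepsilon/J)$-procedure with $B'\le\varepsilon^{-2}(NJ)^{5J^8}B$.
\end{lemma}

\begin{proof}
Let $P=\lceil5J/\varepsilon\rceil$. The new procedure has $m$ batches, one for each step of the auxiliary game. A batch consists of two buffer periods followed by $P$ intervals of $B$ periods. Thus
\[
B'=m(PB+2)\le24J\varepsilon^{-2}(2NJ^3)^{J^8}B\le\varepsilon^{-2}(NJ)^{5J^8}B .
\]
Consider the trajectory that has configuration $v$ in the second buffer period of batch $j$. Let $F_j(v)$ be its configuration one batch later, and write its cost in the $p$-th interval of the batch as
\[
\OPT_{j,p}+\beta B\,\ell_{j,p}(v),
\]
where $\OPT_{j,p}$ is the value of $\OPT$ on that interval. Then $\ell_{j,p}(v)\in[0,1]$.

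The manager draws $p_1,\dots,p_m$ independently and uniformly from $[P]$, and plays the auxiliary game with the losses $\ell_j=\ell_{j,p_j}$. To rest, she runs the given procedure on each interval of the batch. To occupy a new state, she jumps to it during the first buffer period. While she occupies a state she copies its trajectory, except that she probes interval $p_j$ as in Lemma~\ref{lem:ops}(ii). The demands in that interval determine $\OPT_{j,p_j}$, and hence the loss that she needs to observe. The buffer periods leave room to probe the first or the last interval, and the final period of a probe is omitted if she is about to leave the trajectory.

In each batch, the probe and the buffers take at most $B+4\le5B$ periods. Apply Lemma~\ref{lem:rest} conditionally on $p_1,\dots,p_m$, and take expectations. The move in step $j$ is independent of $p_j$, so the resulting inequality also holds with $\ell_j$ replaced by $P^{-1}\sum_p\ell_{j,p}$ on both sides. Multiply it by $\beta PB$ and add $\sum_{j,p}\OPT_{j,p}$. The expected cost of the manager then exceeds the cost of any trajectory by at most
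\[
\beta PB\cdot8\varepsilon m/J+5\beta Bm\le(9\varepsilon/J)\,\beta B'.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For all integers $J\ge10$ and $k\ge1$, there is a policy such that, for every demand sequence,
\[
\E[\R(T)]\le\beta\Big((9/J)^k\,T+J^{k^2}(NJ)^{5kJ^8}\Big).
\]
\end{theorem}

\begin{proof}
Start from a $(1,1)$-procedure and apply Lemma~\ref{lem:step} $k$ times. Since $\prod_{i<k}(J/9)^{2i}\le J^{k^2}$, we obtain a $(B,(9/J)^k)$-procedure with $B\le J^{k^2}(NJ)^{5kJ^8}$. Run it repeatedly. On each run, every $(s,S)$ policy costs at least $\OPT$. The periods left over at the end cost at most $\beta B$.
\end{proof}

With $J=18$, the theorem shows that $(M/\varepsilon)^{O(\log(1/\varepsilon))}$ periods suffice for an average regret of $\varepsilon\beta$, where $\varepsilon\le1/2$. By Theorem~\ref{thm:main}(c), no polynomial in $M$ and $1/\varepsilon$ does.

\section{The Lower Bound}\label{sec:lower}

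\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\Lambda\ge1$ be an integer, $M\ge104(\Lambda+2)$ and $T\ge3$, and assume \eqref{eq:hard}. For every policy there is a demand sequence in $\{1,\dots,86\}^T$ on which its expected cost exceeds that of the better of the policies $(7,M)$ and $(8,M)$ by at least
\[
\frac{T^{1-1/(\Lambda+1)}}{M^5\,(C\Lambda\log T)^{3\Lambda}}-CM^3 .
\]
\end{theorem}

The proof is in the Appendix, and this section describes the construction. We first design demands under which $n=\lfloor M/52\rfloor$ trajectories run side by side, any one of them can be given a small bonus, and a manager who follows one loses track of the others. We then choose who receives the bonuses.

\subsection{Demands that Shuffle Trajectories}

\paragraph{Laps.} A \emph{lap} is a string of demands with total $M$. We view it as a division of $[0,M]$ into consecutive closed \emph{windows}, one per period, whose lengths are the demands. A lap is specified by a set of centers. For each center $z$, the interval $[z-4,z+4]$ is a window, called a \emph{mirror}. Each maximal interval not covered by mirrors is a single \emph{long} window. In all the laps below, long windows have lengths between 12 and 86.

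Suppose that a lap starts with stock $x$, where $x$ lies in the mirror centered at $z$ and is not the right endpoint of any mirror. The policies $(7,M)$ and $(8,M)$ then act identically. Their stock is at least 9 until the period of that mirror, when it is $x-z+4\le7$. In that period they order up to $M$ and sell out. They finish the lap with stock
\[
M-(x-z+4)-(M-z-4)=2z-x,
\]
which will always exceed 8, so that there is no second order. Thus a lap reflects the stock about the center of its mirror. We will sometimes alter a window by a few units, and still speak of laps and mirrors.

\paragraph{Swaps.} The stock level $26j$ is called \emph{site} $j$, for $j\in[2n-1]$. Site $2i-1$ is called \emph{slot} $i$, for $i\in[n]$. Given disjoint pairs of neighboring sites, the corresponding \emph{swap} consists of five laps. Every unpaired site is a center in all five, and so is left in place. A pair $z\pm13$ is treated as follows, and its members are exchanged.
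\[
\begin{array}{l|ccccc}
\text{lap}&1&2&3&4&5\\\hline
\text{centers}&z\pm10&z\pm4&z&z\pm4&z\pm10\\
\text{stock after the lap}&z\pm7&z\pm1&z\mp1&z\mp7&z\mp13
\end{array}
\]
Any permutation $\sigma$ of the slots extends to an even permutation of the sites. This is a product of exactly $2n^2$ transpositions of neighboring sites, after padding with repeated transpositions. The corresponding string of single-pair swaps is the \emph{public shuffle} $\sigma$. Its number of periods does not depend on $\sigma$.

\paragraph{Hidden switches.} Let $E(0)$ be the swap of the pairs of sites $(2i-2,2i-1)$, $i=2,\dots,n$. Slots $2,\dots,n$ are the upper members of these pairs, and slot 1 is unpaired. For $e=\pm2$, let $E(e)$ be obtained from $E(0)$ by adding $e$ to the demand in the mirror of slot 1 in the third lap.

A trajectory in slot 1 has four units in that period, and sells out whether the demand is 6, 8 or 10. Neither its sales nor its stock depend on $e$. For every other trajectory, the change has the same effect as lowering the stock by $e$ at the start of the third lap. For $e=2$, the stock $z+1$ is lowered to $z-1$ and reflected back to $z+1$. Hence $E(2)$ leaves the upper members in place. Likewise, $E(-2)$ leaves the lower members in place.

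For $2\le i<n$, let $G_i$ be a string of three single-pair swaps, on sites $2i-1,2i,2i+1$, that exchanges slots $i$ and $i+1$ and fixes all other sites. For $\xi\in\{0,1\}$, define the \emph{switch}
\[
E(2\xi),\quad G_i,\quad E(0),\quad E(-2\xi),\quad E(0).
\]
If $\xi=0$, the trajectories from slots $2,\dots,n$ are on lower members during $G_i$, and each returns to its own slot. If $\xi=1$, they are on upper members during $G_i$, and the net effect is to exchange slots $i$ and $i+1$.

Bubble sort gives a fixed sequence of $\binom{n-1}2$ transpositions of neighboring slots among $2,\dots,n$, such that every permutation $\tau$ of $[n]$ with $\tau(1)=1$ is the product of a subsequence. The string of switches for this sequence, with the bits $\xi$ selecting one such subsequence, is the \emph{hidden shuffle} $\tau$.

\paragraph{Rounds.} Let $a\in[n]\cup\{\emptyset\}$. The \emph{round} $(a,\sigma,\tau)$ has four parts.
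\begin{itemize}
\item[(i)] A \emph{bonus lap}, whose centers are the slots. If $a\ne\emptyset$, the mirror of slot $a$ is shortened by one unit at each end, and the two adjacent long windows are extended accordingly.
\item[(ii)] Two \emph{test laps}. Each has the mirrors $[z,z+8]$, where $z$ ranges over the slots, and has 8 added to its last demand. A test lap maps the stock $z+e$ to $z-e$.
\item[(iii)] The public shuffle $\sigma$.
\item[(iv)] The hidden shuffle $\tau$.
\end{itemize}
Parts (i) and (ii) leave every slot in place, so a trajectory of $(7,M)$ or $(8,M)$ that starts in slot $i$ ends in slot $\tau\sigma(i)$. All rounds have the same number of periods. There are at most $28n^2$ laps, of at most $4n$ periods each, so this number is less than $M^3/8$.

Consider any behavior of the manager in a round. Let $X\in[n]$ be the slot nearest to her initial stock, with ties broken downward. She is \emph{faithful} in the round if she starts exactly at slot $X$ and acts as $(8,M)$ does throughout. The round is \emph{blind} if she is faithful and $\sigma(X)=1$.

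\begin{lemma}\label{lem:blind}
(Blind Rounds) Fix a deterministic policy, the history before a round, and $a$ and $\sigma$. If the round is blind for one value of $\tau$, then it is blind for all values, and the observations of the manager do not depend on $\tau$.
\end{lemma}

\begin{proof}
The only demands that depend on $\tau$ occur in the mirror of slot 1, and are at least 6. A faithful manager with $\sigma(X)=1$ has four units in those periods. By induction over the periods, her observations and actions are the same for every $\tau$.
\end{proof}

The next lemma says that nothing can be gained within a round by departing from the policy, even with advance knowledge of the demands. Define the \emph{adjusted cost} of a round as the sum of $c_t-d_t-(x_{t+1}-x_t)$ over its periods.

\begin{lemma}\label{lem:cost}
(Cost of a Round) Assume \eqref{eq:hard}. There is a function $H$ with values in $[0,1/8]$ such that, for every behavior of the manager, the adjusted cost of the round $(a,\sigma,\tau)$ is at least
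\[
H(X,\sigma,\tau)-(2+h)\,\ind{X=a}+\tfrac78\,\ind{\text{she is not faithful}},
\]
with equality if she is faithful.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Nested Favorites}

The demand sequence starts with $M-7$ demands equal to 1, followed by the demands $8$, $44$ and $M-52n+26$. After the unit demands, both reference policies have stock 8. Only $(8,M)$ orders at that point, and $(7,M)$ orders one period later. At the end of this opening, $(8,M)$ is in slot $n-1$ and $(7,M)$ is in slot $n$.

The opening is followed by rounds $(a_r,\sigma_r,\tau_r)$, $r=1,2,\dots$, until period $T$. The permutations are independent, $\sigma_r$ is uniform, and $\tau_r$ is uniform subject to $\tau_r(1)=1$. \emph{Track} $i$ is the trajectory of $(8,M)$ that starts round 1 in slot $i$, and $\Psi_r(i)$ is its slot at the start of round $r$. Tracks $n-1$ and $n$ coincide with the two reference policies.

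It remains to choose the $a_r$. For $0\le k\le\Lambda$, let $u_k=2(\Lambda-k)+4$, and let $U_k$ be the set of the last $u_k$ tracks. Note that $u_0\le n$. Put
\[
\eta=\frac1{6u_0},\qquad\lambda=\frac1{64u_0^2\log T},\qquad\delta=\frac{\eta\lambda}{2\log T}=\frac1{768\,u_0^3\log^2T}.
\]
Let $m\ge2$ be a power of two with $m^\Lambda\le T$, to be chosen later. There are $m^\Lambda$ \emph{stages}, which are the leaves of a complete $m$-ary tree. A \emph{block of level $k$} is a node at height $k$, identified with the $m^k$ consecutive stages below it. The \emph{rank} $\rho(i)$ of stage $i$ is the largest $k\in[\Lambda]$ such that $i$ is the first stage of a child of a block of level $k$. Stage $i$ consists of $\lceil16n\log T\rceil\,m^{\rho(i)}$ rounds with $a_r=\emptyset$, followed by one \emph{bonus round}. All rounds after the last stage have $a_r=\emptyset$.

Each block of level $k$ has a \emph{favorite} in $U_k$. The favorites are drawn from the root downward, independently of the permutations. The favorite of the root is uniform on $\{n-1,n\}$. A block of level $k\ge1$ with favorite $g$ chooses the favorites of its children as follows. Attach to each dyadic subinterval of $[m]$ a new independent Laplace variable, with density $e^{-|x|/\lambda}/(2\lambda)$. Let $W_j$ be the sum of the variables of the intervals that contain $j$. Let $\mu_k$ be the midpoint of the interval $[1/(u_k+\frac12),\,1/u_k]$, and let $\varphi_k(x)$ be the point of that interval nearest to $\mu_k+x$. Given $g$ and $W$, the favorites of the children are independent, and that of child $j$ has the distribution
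\begin{equation}\label{eq:pi}
\pi_j(i)=\varphi_k\big(W_j+\delta\,\ind{i=g}\big),\qquad i\in U_k,
\end{equation}
with the remaining mass divided equally between the two tracks in $U_{k-1}\setminus U_k$. Finally, in the bonus round $r$ of a stage with favorite $g$, we set $a_r=\Psi_r(g)$.

Each of the two extra tracks has probability at most $1/(4u_k+2)$. Therefore, for every track $i$,
\begin{equation}\label{eq:dom}
\max\Big\{\pi_j(i),\frac1{u_k+1/2}\Big\}\le\varphi_k(W_j)+\delta\,\ind{i=g}.
\end{equation}

The favorite of a block thus has an advantage $\delta$ in becoming the favorite of a child, and the favorite of the root has an advantage of about $\delta^\Lambda$ in receiving a bonus. The noise $W$ prevents the manager from telling whether her own track has the advantage. She can pay to observe a whole child, but one blind round erases the identities of the other tracks, and stages of high rank are too long to get through cheaply without a blind round. The two extra tracks make it unprofitable to change tracks on weak evidence. This last point is essential, since even a slight gain at a low level would outweigh $\delta^\Lambda$.

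\subsection{The Guessing Game}

We will show that, within a block of level $k$, the manager knows no more than the player of the following game. A track $Z_1\in[n]$ and a distribution $\pi$ on $U_k$ are given. Nature draws $g$ from $\pi$, and independently the noise $W$. In step $j$ it draws a track $g^{(j)}$ from the distribution \eqref{eq:pi}, and independently a uniformly random permutation $\psi_j$ of $[n]$ subject to $\psi_j(Z_j)=1$. The player is shown
\[
V_j=\big(\psi_j(g^{(j)}),\ \text{the restriction of $\psi_j$ to }[n]\setminus U_{k-1}\big).
\]
She then either quits, or names $A_j\in[n]$ and moves to $Z_{j+1}=\psi_j^{-1}(A_j)$. She is not told $Z_{j+1}$. Naming $A_j=1$ keeps her on the same track.

\begin{lemma}\label{lem:guess}
(No Gain from Guessing) For every randomized strategy and every $j\in[m]$,
\[
\P(Z_j\text{ is defined and equals }g)\le\max\Big\{\pi(Z_1),\frac1{u_k-3/2}\Big\}.
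\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Since $u_k-\frac32=u_{k+1}+\frac12$, this bound combines with \eqref{eq:dom} at the next level with no error term.

\section{Concluding Remarks}\label{sec:conc}

\subsection{Variants of the Model}

Theorem~\ref{thm:lower} remains true if discarding is forbidden, since this restricts only the manager. It remains true if she is told whether any demand was lost: in the proof of Lemma~\ref{lem:blind} the demand strictly exceeds her stock for every $\tau$, and the feedback is used nowhere else.

For $h=0$, the theorem also extends to any lead time $L\ge1$, with $\lfloor T/L\rfloor$ in place of $T$. Here the capacity and the $(s,S)$ policies refer to stock on hand plus stock on order. Insert $L-1$ zero demands before each demand. The orders placed in a group of $L$ periods are then first available for the demand of the next group. Hence any policy induces one for lead time one that costs no more, and the reference policies act as before.

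The proof of Theorem~\ref{thm:upper} uses only bounded costs, the finiteness of $\V$, and the ability to copy, jump and probe. In particular it applies when the lead time is zero.

\subsection{Open Questions}

Our bounds match when the capacity grows slowly with the horizon. For a fixed capacity we do not know whether the regret is $O(T^{1-\gamma})$ for some $\gamma=\gamma(M)>0$. Theorem~\ref{thm:main}(c) shows that such a $\gamma$ must be $O(1/M)$.

The lower bound is a worst-case statement, proved for the costs \eqref{eq:hard}, and the constants in both bounds are large. It would be useful to know which cost parameters are hard. The case of zero lead time is also open. There an order resets the stock to $S$, so the reflections on which our construction rests are not available.

\section*{Appendix: Proofs of Main Results}

\subsection*{Proof of Lemma~\ref{lem:rest}}

\emph{One epoch.} Fix $i$ and an epoch. Let $z_1,\dots,z_Q$ be the losses of the given path in the segments of the epoch, divided by $\varepsilon w$. Let $\bar z$ be their mean, and $\Delta=Q^{-1}\sum_a(z_a-\bar z)^+$.

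Consider a trial with threshold $\gamma$ that occupies $r$ segments. If it does not fail, it costs at most $\gamma\varepsilon wr$. If it fails, the last step and the subsequent rest add at most $1+\varepsilon w\le2\varepsilon w$. At most $2NJ^2=Q/J$ trials fail. Hence the payment in the epoch is at most $\varepsilon wQ(\gamma_{\max}+2/J)$, where $\gamma_{\max}\le1$ is the last threshold used. We claim that
\begin{equation}\label{eq:gamma}
\E[\gamma_{\max}]\le\bar z+\frac3J+2J^3\Delta\,\ind{\bar z\le1}.
\end{equation}
This is immediate if $\bar z>1-1/J$, or if $\bar z\le1$ and $\Delta>1/(2J^3)$. Otherwise, let $\gamma^*$ be the smallest threshold that is at least $\bar z+1/J$, so that $\gamma^*\le\bar z+2/J$. Call segment $a$ \emph{bad} if $z_a+\dots+z_{a+r-1}>\gamma^*r$ for some $r\ge1$ with $a+r-1\le Q$. Take such an interval for the first bad segment, then for the first bad segment not yet covered, and so on. These intervals are disjoint and cover the bad segments, and one of length $r$ contributes more than $r/J$ to $Q\Delta$. So there are at most $JQ\Delta\le NJ$ bad segments.

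A trial with threshold $\gamma^*$ cannot fail if it starts on the given path in a segment that is not bad. Thus $\gamma_{\max}>\gamma^*$ requires that the first $NJ$ trials with this threshold that start in such segments all miss the path. This has probability at most $(1-1/N)^{NJ}\le1/J$, which proves \eqref{eq:gamma}.

\emph{Averaging over scales.} Choose a step uniformly from $[m]$. For $0\le i\le J^8$, let $Y_i$ be the average of $\ell_j(v_j)/\varepsilon$ over the aligned interval of length $\lceil1/\varepsilon\rceil Q^i$ that contains this step. Then $\E[Y_i\mid Y_{i+1}]=Y_{i+1}$. The identity
\[
\frac1{1+y}-\frac1{1+x}+\frac{y-x}{(1+x)^2}=\frac{(y-x)^2}{(1+x)^2(1+y)}
\]
shows that
\[
\kappa_i:=\E\bigg[\frac{(Y_i-Y_{i+1})^2}{(1+Y_{i+1})^2(1+Y_i)}\bigg]=\E\Big[\frac1{1+Y_i}\Big]-\E\Big[\frac1{1+Y_{i+1}}\Big],
\]
so that $\sum_{i<J^8}\kappa_i\le1$. Also, $\E[(1+Y_{i+1})^2(1+Y_i)\ind{Y_{i+1}\le1}]\le8$. By the Cauchy--Schwarz inequality, the average of $\Delta\,\ind{\bar z\le1}$ over the epochs at scale $i$ is
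\[
\tfrac12\,\E\big[|Y_i-Y_{i+1}|\,\ind{Y_{i+1}\le1}\big]\le\sqrt{2\kappa_i}.
\]
Its average over $i$ is at most $\sqrt2/J^4$. The last term of \eqref{eq:gamma} therefore averages to less than $3/J$. The expected payment exceeds the loss of the path by at most $\varepsilon m(2+3+3)/J$. \qed

\subsection*{Proof of Lemma~\ref{lem:cost}}

Let $\tilde c_t$ be $c_t-d_t-(x_{t+1}-x_t)$ with the holding cost omitted. Since $b=2$ and $K=M-8$,
\begin{equation}\label{eq:reduced}
\tilde c_t=
\begin{cases}
(x_t-y_t)+(d_t-y_t)^+,&q_t=0,\\
(x_t-y_t)+(M-y_t-q_t)+\max\{y_t,d_t\}-8,&q_t>0.
\end{cases}
\end{equation}
These are integers. Call a mirror \emph{narrow} if its demand is 6, and \emph{wide} if it is 10. The \emph{excess} $e_t$ is defined as $\tilde c_t+2$ if the manager orders in a narrow mirror, and as $\tilde c_t$ otherwise. It is nonnegative.

A faithful manager has $\tilde c_t=d_t-8$ when she orders, and $\tilde c_t=0$ otherwise. The wide and the narrow mirror of a switch cancel, so her total is $-2\,\ind{X=a}$. We show that the total of any other behavior is strictly larger.

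\emph{Step 1: one lap.} Consider the bonus lap or a lap of a switch, and suppose that its total excess is at most 2. We claim that the manager orders at most once, and only in a mirror. If she orders in the mirror with center $z$, her stock at both ends of the lap is within 10 of $z$. If she does not order, her final stock is at most 4.

An order in a long window has excess at least 4, and is excluded. Let $p_t$ be $x_t$ plus the demand since the start of the lap, and let $[w,w+d_t]$ be the window of period $t$. If she does not order, \eqref{eq:reduced} gives $|p_{t+1}-p_t|\le e_t$. If she orders, then $p_{t+1}=w+M+(d_t-y_t)^+-(M-y_t-q_t)$, and \eqref{eq:reduced} gives
\[
w\le p_t\le w+8+e_t,\qquad w+M-e_t\le p_{t+1}\le w+d_t+M .
\]
Every mirror has $20\le w\le M$. After an order, $p$ therefore stays at or above $M+18$, which rules out a second order. The total demand of the lap is within 2 of $M$, and the endpoints of the mirror with center $z$ are within 2 of $z\pm4$. The rest of the claim follows from the displayed bounds.

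\emph{Step 2: the parts of a round.} Call a period \emph{tight} if nothing is discarded and one of the following holds: there is no order and $x_t\ge d_t$; or the period is a mirror, $x_t\le d_t$, and she orders up to $M$. A period with zero excess is tight. An order in a wide mirror has excess at least 2, and is tight if equality holds.

In the bonus lap, $\sum\tilde c_t\ge-2\,\ind{X=a}$, and equality forces zero excess. The only case to check is an order in the narrow mirror when $X\ne a$. The slots are 52 apart, so by Step 1 the excess is then at least 3, and $\sum\tilde c_t\ge1$.

In a switch with $\xi=1$, $\sum\tilde c_t\ge0$, and equality forces all periods to be tight. The only case to check is that she orders in the narrow mirror and the total excess of the switch is at most 2. Every lap of the switch has a mirror with center 26, and all its other centers are at least 52. By Step 1, if she orders in the mirror with center 26 in some lap, then she started that lap with stock in $[16,36]$, and so she ordered in the mirror with center 26 in the preceding lap of the switch. Going backward, we find that she ordered in the wide mirror. That order has excess at least 2. Hence it has excess exactly 2, all other periods have zero excess, and $\sum\tilde c_t=0$.

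In the rest of the round, $\tilde c_t=e_t\ge0$. Over the whole round, then, $\sum\tilde c_t\ge-2\,\ind{X=a}$, and equality forces every period to be tight.

\emph{Step 3: tight play is faithful.} Under tight play, $p_t$ is constant until an order is placed. This can happen only in a mirror that contains the initial stock of the lap, and the stock is then reflected. A test lap has total demand $M+8$, so it must contain an order. The first test lap therefore starts at $z+e$, for a slot $z$ and $0\le e\le8$, and ends at $z-e$. This point must lie in a mirror of the second test lap, so $e=0$. The bonus lap ended at $z$. It contained an order, as it would otherwise have ended at 0, and so it also started at $z$. From a slot, the initial stock of every lap lies in exactly one mirror. Tight play is therefore unique, and it is the play of $(8,M)$.

By integrality, an unfaithful manager has $\sum\tilde c_t\ge1-2\,\ind{X=a}$.

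\emph{Step 4: holding costs.} Let $H(i,\sigma,\tau)$ be the holding cost of a faithful manager who starts the round $(\emptyset,\sigma,\tau)$ in slot $i$. It is at most $hM\cdot M^3/8\le1/8$. Now shorten the mirror of slot $a$. If $i\ne a$, the leftover stock falls by one unit in the period before that mirror and rises by one unit in the mirror, so the holding cost is unchanged. If $i=a$, it falls by one unit in the period before the mirror and remains zero in the mirror, which saves $h$. This proves the equality for a faithful manager. For an unfaithful one, the holding cost is nonnegative, and $1\ge H+7/8$. \qed

\subsection*{Proof of Lemma~\ref{lem:guess}}

For $0\le r<m$, let $\mathbf 1_{>r}$ be the indicator vector of $\{r+1,\dots,m\}$. This set is a disjoint union of at most $\log_2m\le2\log T$ dyadic intervals. Adding $\delta$ to their Laplace variables adds $\delta\mathbf 1_{>r}$ to $W$, and changes the joint density by a factor of at most $\exp(2\delta\log T/\lambda)=e^\eta$. Thus, for every nonnegative function $f$,
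\begin{equation}\label{eq:shift}
e^{-\eta}\,\E f(W)\le\E f(W+\delta\mathbf 1_{>r})\le e^\eta\,\E f(W).
\end{equation}

We may assume that the strategy is deterministic. Write $u=u_k$. Let $\mathcal S$ be the event that $A_1=\dots=A_{j-1}=1$. Let $\mathcal M$ be the event that the player reaches step $j$ without quitting and $\mathcal S$ fails.

\emph{The player has moved.} Fix values $v_1,\dots,v_{j-1}$ of the observations for which $\mathcal M$ occurs, and let $r$ be the last step before $j$ with $A_r\ne1$. Fix also the value of $g$ and values $z_1,\dots,z_r$ of $Z_1,\dots,Z_r$. For $i\in U_k\setminus\{z_r\}$, let $P_i$ be the probability, given $g$, that all these values occur and $Z_{r+1}=i$. On this event $Z_j=i$. Conditioning on $W$ gives
\[
P_i=\E\Big[f_0(W_1,\dots,W_{r-1})\ \alpha_i(W_r)\prod_{l=r+1}^{j-1}f_l\big(W_l+\delta\,\ind{i=g}\big)\Big].
\]
Here $f_0$ accounts for the first $r-1$ steps, and does not depend on $i$. The factor $f_l$ is the probability of seeing $v_l$ from track $i$. It is a constant times $\pi_l(i)$ if the first coordinate of $v_l$ is 1, and a constant times $1-\pi_l(i)$ otherwise. So the function $f_l$ does not depend on $i$ either.

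The factor $\alpha_i$ is the probability that $V_r=v_r$ and $\psi_r(i)=A_r$. Up to a constant that does not depend on $i$, it equals
\[
\pi_r(i),\qquad\pi_r(z_r),\qquad\text{or}\qquad1-\pi_r(z_r)-\pi_r(i),
\]
according as the first coordinate of $v_r$ is $A_r$, is 1, or is neither. Suppose that $g\ne z_r$. We have $\pi_r(i)\le\pi_r(g)\le\pi_r(i)+\delta$ and $\pi_r(i)\ge1/u_0$. Hence $\alpha_g\le(1+\delta u_0)\alpha_i\le e^\eta\alpha_i$ in all three cases. With \eqref{eq:shift}, this gives $P_g\le e^{2\eta}P_i$ for every $i\in U_k\setminus\{z_r\}$, a set with at least $u-1$ elements. If instead $g=z_r$, then $Z_j\ne g$. Summing over the values that we fixed,
\[
\P(\mathcal M,\ Z_j=g)\le\frac{e^{2\eta}}{u-1}\,\P(\mathcal M)\le\frac{e^{2\eta}}{u-1}\,\P(\mathcal S^c).
\]

\emph{The player has stayed.} We first note that
\[
\frac{e^{3\eta}}{u-1}\le\frac1{u-3/2},\qquad\text{because}\qquad\log\frac{u-1}{u-3/2}\ge\frac1{2u-2}\ge3\eta .
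\]
If $\pi(Z_1)=0$, the event $\mathcal S$ contributes nothing, and the lemma follows. Otherwise $Z_1\in U_k$. The probability of $\mathcal S^c$ given $g$ and $W$ is then a function of $W+\delta\,\ind{g=Z_1}\mathbf 1_{>0}$ alone. By \eqref{eq:shift}, $\P(\mathcal S^c)\le e^\eta\,\P(\mathcal S^c\mid g=Z_1)$. The probability in the lemma is therefore at most
\[
\pi(Z_1)\,\P(\mathcal S\mid g=Z_1)+\frac{e^{3\eta}}{u-1}\,\P(\mathcal S^c\mid g=Z_1)\le\max\Big\{\pi(Z_1),\frac1{u-3/2}\Big\}.\tag*{\qed}
\]

\subsection*{Proof of Theorem~\ref{thm:lower}}

The random demand sequence of Section~\ref{sec:lower} does not depend on the manager's actions. It therefore suffices to fix a deterministic policy and bound from below the quantity $\Gamma$, defined as the expected difference between its cost and that of the reference policy whose track is the favorite $g_\Lambda$ of the root.

\emph{Step 1: from costs to bonuses.} Let $X_r$ be the slot nearest to the manager's stock at the start of round $r$, and let $\chi_r$ be the indicator that she is unfaithful in that round. The opening and a final incomplete round cost the reference policy $O(M^3)$, and cost the manager at least zero. Over the complete rounds, the difference of their costs is within $2M$ of the difference of their adjusted costs.

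Let $\bar H(i)$ be the mean of $H(i,\sigma_r,\tau_r)$. Since $X_r$ is independent of $(\sigma_r,\tau_r)$, we have $\E H(X_r,\sigma_r,\tau_r)=\E\bar H(X_r)$, and $\tau_r\sigma_r(X_r)$ is uniform on $[n]$. The latter equals $X_{r+1}$ unless $\chi_r=1$. Hence
\[
\E\bar H(X_{r+1})\ge\frac1n\sum_i\bar H(i)-\frac18\E\chi_r .
\]
For the reference policy, the corresponding expectation is exactly $n^{-1}\sum_i\bar H(i)$. Lemma~\ref{lem:cost} now gives
\begin{equation}\label{eq:Gamma}
\Gamma\ge(2+h)\sum_{\text{bonus rounds }r}\Big(\P\big(\Psi_r(g_\Lambda)=a_r\big)-\P(X_r=a_r)\Big)+\frac34\sum_r\E\chi_r-O(M^3).
\end{equation}

\emph{Step 2: avoiding blind rounds is expensive.} Call a stage \emph{watched} if none of the rounds before its bonus round is blind. Let $\omega(i)$ be the probability that stage $i$ is watched, and let $\chi(i)$ be the sum of $\chi_r$ over its rounds. The events $\{\sigma_r(X_r)=1\}$ are independent and have probability $1/n$. The number of them that occur in stage $i$ before the bonus round has mean at least $16m^{\rho(i)}\log T$. By Chernoff's bound, it is at least $m^{\rho(i)}$ except with probability $T^{-2}$. In a watched stage, the manager is unfaithful in all these rounds. Therefore
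\begin{equation}\label{eq:watch}
\omega(i)\le m^{-\rho(i)}\,\E\chi(i)+T^{-2}.
\end{equation}
If stage $i$ is not watched, let $Z(i)$ be the track that she follows in its first blind round. An event involving $Z(i)$ is understood to require that the stage is not watched.

\emph{Step 3: a block is an instance of the guessing game.} Fix a block of level $k\ge1$ with favorite $g$. Let $i_j$ be the first stage of its $j$-th child, $g^{(j)}$ the favorite of that child, and $r_j$ the first blind round of stage $i_j$. Put $Z_j=Z(i_j)$ and $\psi_j=\Psi_{r_j+1}$. We say that the player quits in step $j$ if stage $i_{j+1}$ is watched.

Suppose that stage $i_1$ is not watched. Condition on the favorites and the noise of all blocks that are not contained in the given block, and on all the permutations that precede $\tau_{r_1}$. By Lemma~\ref{lem:blind}, these determine $r_1$ and $Z_1$. No bonus of the block has yet been given. So $g$ has the distribution $\pi$ prescribed by the parent, or is uniform on $\{n-1,n\}$ if $k=\Lambda$, and the noise of the block has its original distribution. We claim that $(g,Z_1,Z_2,\dots)$ is then distributed as in the guessing game, under some randomized strategy.

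By Lemma~\ref{lem:blind}, whether a round is blind is decided before its permutation $\tau$ is drawn. Hence, given all favorites, all noise and all earlier permutations, $\psi_j$ is uniform subject to $\psi_j(Z_j)=1$. Moreover, the observations in round $r_j$ do not depend on $\tau_{r_j}$.

From round $r_j+1$ until just before the bonus round of stage $i_{j+1}$, the demands are determined by two things: the permutations of these rounds, which are fresh, and the images under $\psi_j$ of the favorites of the stages in child $j$. The rules that generate those favorites from $g^{(j)}$ involve only the sets $U_{k-1}\subset\dots\subset U_0$. They therefore commute with every permutation of the tracks that fixes each track outside $U_{k-1}$. Two pairs $(g^{(j)},\psi_j)$ with the same value of $V_j$ differ by such a permutation. So the conditional distribution of the images depends only on $V_j$.

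A player who is shown $V_j$ can thus generate these demands with her own randomness, and simulate the manager through round $r_{j+1}$, or find that stage $i_{j+1}$ is watched. She does not need $\tau_{r_{j+1}}$ for this. By undoing the permutations of the rounds strictly between $r_j$ and $r_{j+1}$, she obtains from $X_{r_{j+1}}$ the slot $A_j$ with $Z_{j+1}=\psi_j^{-1}(A_j)$. This proves the claim.

Let $\Omega=\sum_{j\in[m]}\omega(i_j)$. By Lemma~\ref{lem:guess}, for every $j$,
\begin{equation}\label{eq:block}
\P\big(Z(i_j)=g\big)\le\Omega+\E\Big[\ind{i_1\text{ is not watched}}\max\Big\{\pi(Z(i_1)),\frac1{u_k-3/2}\Big\}\Big].
\end{equation}

\emph{Step 4: the manager's chance of a bonus.} Fix a stage $i$, with bonus round $r$. For $0\le k\le\Lambda$, consider the block of level $k$ that contains it. Let $g_k$ be its favorite and $i^{(k)}$ its first stage, and for $k\ge1$ let $\Omega_k$ be its value of $\Omega$. Put $\theta_k=\P(Z(i^{(k-1)})=g_k)$. The noise is symmetric, so $\E\varphi_k(W_j)=\mu_k$. From \eqref{eq:block} and \eqref{eq:dom}, and since $u_\Lambda=4$,
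\[
\theta_k\le\Omega_k+\mu_{k+1}+\delta\theta_{k+1}\quad(1\le k<\Lambda),\qquad\theta_\Lambda\le\Omega_\Lambda+\tfrac12 .
\]
Let $Y=\Psi_r^{-1}(X_r)$. Given the favorite and the noise of the block of level 1, $g_0$ is independent of $Y$. Also, $Y=Z(i)$ unless stage $i$ is watched or $\chi(i)\ge1$. By \eqref{eq:dom},
\begin{align}
\P(X_r=a_r)=\P(Y=g_0)&\le\mu_1+\delta\big(\theta_1+\omega(i)+\E\chi(i)\big)\notag\\
&\le\sum_{k=1}^\Lambda\delta^{k-1}\mu_k+\frac{\delta^\Lambda}2+\delta\omega(i)+\delta\E\chi(i)+\sum_{k=1}^\Lambda\delta^k\Omega_k .\label{eq:manager}
\end{align}

\emph{Step 5: the reference policy's chance of a bonus.} Each $W_j$ is a sum of $1+\log_2m$ Laplace variables, so $\E e^{W_j/(2\lambda)}=(4/3)^{1+\log_2m}\le m\le T$. Hence $|W_j|\le8\lambda\log T=1/(8u_0^2)$, except with probability at most $2T^{-3}\le T^{-2}$. The interval that defines $\varphi_k$ has half-length at least $1/(4u_0^2)$ for $k\ge1$, and $\delta\le1/(8u_0^2)$. Outside the exceptional event we therefore have $\varphi_k(W_j+\delta)=\varphi_k(W_j)+\delta$. Since $g_\Lambda\in U_k$ for all $k$, \eqref{eq:pi} gives
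\[
\P(g_{k-1}=g_\Lambda)\ge\mu_k+\delta\,\P(g_k=g_\Lambda)-\delta T^{-2}.
\]
Iterating this,
\begin{equation}\label{eq:ghost}
\P\big(\Psi_r(g_\Lambda)=a_r\big)=\P(g_0=g_\Lambda)\ge\sum_{k=1}^\Lambda\delta^{k-1}\mu_k+\delta^\Lambda-T^{-2}.
\end{equation}

\emph{Step 6: conclusion.} Subtract \eqref{eq:manager} from \eqref{eq:ghost}, and sum over the $m^\Lambda\le T$ stages. For each $k\le\rho(i)$, the term $\omega(i)$ occurs in $\Omega_k$ for exactly $m^k$ stages, and it does not occur for larger $k$. Its total coefficient is $\delta+\sum_{k=1}^{\rho(i)}(\delta m)^k\le3\delta m^{\rho(i)}$. By \eqref{eq:watch}, the first sum in \eqref{eq:Gamma} is at least
\[
\tfrac12(\delta m)^\Lambda-4\delta\sum_r\E\chi_r-2 .
\]
Since $2\le2+h\le3$ and $12\delta\le3/4$, we conclude that $\Gamma\ge(\delta m)^\Lambda-O(M^3)$.

It remains to fit the stages into the horizon. At most $m^{\Lambda-k+1}$ stages have rank $k$, so the stages contain at most $(\Lambda\lceil16n\log T\rceil+1)m^{\Lambda+1}$ rounds. With the opening, they take at most $C_1M^5m^{\Lambda+1}\log T$ periods, for an absolute constant $C_1\ge1$. Let $m$ be the largest power of two for which this is at most $T$. If $m\ge2$, then, as $u_0\le6\Lambda$,
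\[
(\delta m)^\Lambda\ge\Big(\frac\delta2\Big)^\Lambda\,\frac{T^{\Lambda/(\Lambda+1)}}{C_1M^5\log T}\ge\frac{T^{1-1/(\Lambda+1)}}{M^5(C\Lambda\log T)^{3\Lambda}}
\]
for a large enough absolute constant $C$. If no $m\ge2$ fits, then $T<2^{\Lambda+1}C_1M^5\log T$, and the first term in the theorem is at most 1. In that case we take $a_r=\emptyset$ in every round, and \eqref{eq:Gamma} gives $\Gamma\ge-O(M^3)$, which suffices. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

(a) In Theorem~\ref{thm:upper}, take $J=\lceil(\log T)^{1/40}\rceil$ and $k=\lfloor\sqrt{\log T/(2\log J)}\rfloor$. Then $J^{k^2}\le\sqrt T$. Since $\log N=O((\log T)^{1/4})$,
\[
5kJ^8\log(NJ)=O\big((\log T)^{1/2+1/5+1/4}\big)=o(\log T).
\]
So the second term is at most $\beta T^{1/2+o(1)}$. For the first term, $k\log(J/9)=\Theta(\sqrt{\log T\log\log T})$.

(b) In Theorem~\ref{thm:lower}, take $\Lambda=\lceil\sqrt{\log T/\log\log T}\,\rceil$. For large $T$ we have $104(\Lambda+2)\le\sqrt{\log T}\le M$. Both $T^{1/(\Lambda+1)}$ and $(C\Lambda\log T)^{3\Lambda}$ are $\exp(O(\sqrt{\log T\log\log T}))$. The powers of $M$, and $\beta\le2M$, are $\exp(O((\log T)^{1/4}))$.

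(c) In Theorem~\ref{thm:lower}, take $\Lambda=\lfloor M/104\rfloor-2$, and let $T\to\infty$. \qed

\end{document}
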